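# How to Learn with Queries under Probabilistic Circuits Without a Fourier Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership queries make DNF formulas learnable in polynomial time when the inputs are uniformly distributed. However, the Fourier analysis behind this result needs independent or weakly dependent variables, which excludes most distributions used in probabilistic modeling. We remove this restriction for every distribution computed by a monotone, smooth and decomposable probabilistic circuit. These include hidden Markov models, probabilistic context-free grammars, and circuits whose rank is exponential across every balanced cut. Given the circuit, we learn DNF formulas in polynomial time, and we learn decision trees and halfspaces agnostically, with no condition on the circuit parameters. Our algorithm replaces the Fourier basis with small orthonormal families of functions over the derivations of the circuit. The same guarantees hold for sums of squared structured circuits, and for black-box language models of polynomial rank that we can only prompt.

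## 1 Introduction

A learner with *membership queries* may ask for the label of any input. Under the uniform distribution, such a learner can find the large Fourier coefficients of its target (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993). This yields polynomial-time learning of DNF formulas (Jackson, 1997) and agnostic learning of decision trees (Gopalan et al., 2008). Some assumption on the distribution is needed. Without one, queries do not help agnostic learning (Feldman, 2009) and, under cryptographic assumptions, do not help DNF learning (Angluin & Kharitonov, 1995).

The distributions covered by Fourier methods are narrow. Jackson's algorithm extends to product distributions whose biases are bounded away from 0 and 1. Heidari & Khardon (2025) extend it to tree-shaped Bayesian networks in which a parent has a bounded effect on its child. Both need a conjunction to have a small $\ell_1$ norm in a basis fixed in advance, and both obtain this by restricting the parameters.

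Probabilistic modeling uses a much larger class. *Probabilistic circuits* (PCs) (Poon & Domingos, 2011; Choi et al., 2020) encode hidden Markov models (HMMs), latent trees, graphical models of bounded treewidth, and probabilistic context-free grammars (PCFGs). Their variables can be tied by hard constraints, and different samples can group the variables in different ways. The results above therefore leave open the following question: *are DNF formulas learnable with queries in polynomial time under every distribution given by a PC?* We show that they are.

**Our contributions.** **(i)** We give a polynomial-time substitute for the search for large Fourier coefficients. It works under any monotone PC, whether or not its products follow a common tree, and under sums of squared structured circuits (§3). **(ii)** We derive polynomial-time learners for DNF formulas and intersections of halfspaces, and agnostic learners for decision trees and halfspaces. Under a PCFG we also learn finite automata agnostically. All queries lie in the support of the distribution (§4). **(iii)** Except for automata, we obtain the same results when the distribution is a black box that completes prefixes and carries limited information from past to future (§5). **(iv)** We show that two of our hypotheses cannot simply be dropped (§6).

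## 2 From Probabilistic Circuits to Amplitudes over Derivations

Let $D$ be a distribution on $\Sigma^n$, with $\Sigma$ finite. For real functions on $\Sigma^n$ we write $\langle g,h\rangle=\mathbb E_D[gh]$. A **label oracle** answers a query $x$ with an independent label $y\in[-1,1]$ whose law depends only on $x$. We write $f(x)$ for its mean. Deterministic membership queries are a special case. For $\pm1$ labels, $\mathrm{err}(h)=\Pr[h(x)\ne y]$ with $x\sim D$.

**Definition 1** (Region graph, derivations). A *region graph* $G$ is a rooted acyclic graph in which every node $v$ has a *scope* $\mathrm{sc}(v)\subseteq[n]$ and a set $\Omega_v$ of *derivations*.

- A *leaf* assigns one letter to one variable, which is its scope. It has a single derivation.
- A *product* has two children $l,r$ whose scopes partition its own, and $\Omega_v=\Omega_l\times\Omega_r$.
- A *sum* has children of its own scope, and $\Omega_v$ is the disjoint union of their derivation sets.

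The root has scope $[n]$, and we write $\Omega$ for its derivation set. Each $\omega\in\Omega$ spells a string $x(\omega)$. The size $|G|$ counts nodes and edges.

A derivation visits each node at most once. Those that visit $v$ form a Cartesian product $\Omega_v\times O_v$, where a *context* $o\in O_v$ is the part outside $v$. For $u\in\mathbb C^\Omega$, we write $u^{[v]}$ for the corresponding $\Omega_v\times O_v$ matrix.

A **circuit** puts weights on the edges from sums to their children. The weight of a derivation is the product of its edge weights, and the value of the circuit at $x$ is the total weight of the derivations spelling $x$. A **monotone PC** has non-negative weights, and $D$ is proportional to its value. This is the usual smooth and decomposable PC. A circuit is *structured* if all its products split their scopes along one binary tree. A **sum-of-squares PC** is $D\propto\sum_j|A_j|^2$, where each $A_j$ is a structured circuit with complex weights (Loconte et al., 2024; 2025a). We allow a different tree for each $j$.

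We treat both families through one interface.

**Definition 2** (Tractable amplitude). A unit vector $\psi\in\mathbb C^\Omega$ is an *amplitude* for $D$ if $x(\omega)\sim D$ when $\omega\sim|\psi|^2$. It has *rank* $r$ if every $\psi^{[v]}$ has rank at most $r$. It is *tractable* if, in polynomial time, we can evaluate $\psi$, sample $\omega\sim|\psi|^2$, and sample $\omega$ conditionally on $x(\omega)$.

**Proposition 1.** *A monotone PC has a tractable amplitude of rank 1 on its own graph. A sum-of-squares PC has a tractable amplitude of polynomial rank on a graph of polynomial size.*

We prove this in App. A.1. The rank of $\psi$ can be much smaller than that of $D$. For example, split the edges of the complete graph on an even number $n$ of variables into $n-1$ perfect matchings. Choose one matching uniformly, and give each matched pair a common random bit. This is a monotone PC of size $O(n^2)$. Any cut with both sides of size at least $n/3$ is crossed by at least $2n/9$ matched pairs on average. Its mutual information is thus at least $2n/9-\log_2n$ bits, so the rank of $D$ across it is exponential.

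Next we measure the complexity of the functions we compete with.

**Definition 3** (Two norms). A *product function* is $\prod_ic_i(x_i)$, with complex factors satisfying $|c_i|\le1$.

- $\|c\|_\otimes$ is the least $\sum_j|\lambda_j|$ over expansions of $c$ as a linear combination of product functions with coefficients $\lambda_j$.
- $\|c\|_G$ is the least $W$ such that, for every scope $S$ in $G$, we can write $c(x)=\sum_k\alpha_k(x_S)\beta_k(x_{[n]\setminus S})$ with $\max\|\alpha\|_2\cdot\max\|\beta\|_2\le W$.

The second is the largest $\gamma_2$ factorization norm of $c$ across a scope (Linial et al., 2007). A product function has $\|c\|_G\le1$, so $\|c\|_\infty\le\|c\|_G\le\|c\|_\otimes$ for every $G$.

A *box* is a set $\prod_iB_i$ with $B_i\subseteq\Sigma$, so a DNF formula is a union of boxes. A *halfspace* is a function $\mathrm{sign}(\sum_iw_i(x_i)-\theta)$ with arbitrary real $w_i$. We set $\mathrm{sign}(0)=1$, and say that $c$ *separates* a $\pm1$ function $f$ if $fc\ge1$ everywhere.

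**Proposition 2.** *Let $d=n|\Sigma|$, and let all concepts take values $\pm1$.*

1. *A decision tree with $s$ leaves has $\|c\|_\otimes\le s$. A halfspace has $\|c\|_\otimes=O(d\log d)$.*
2. *A union of $s$ boxes is separated by some $c$ with $\|c\|_\otimes\le2s+1$. An intersection of $s$ halfspaces is separated by some $c$ with $\|c\|_\otimes=O(sd\log d)$. In both cases $\|c\|_\infty\le2s$.*
3. *If all scopes of $G$ are intervals, a deterministic automaton with $s$ states has $\|c\|_G\le2s+1$.*

The proof is in App. A.2.

## 3 Finding Correlations via Orthonormal Frames

Fourier algorithms return a basis function that correlates with the target. For learning, any efficiently computable function will do.

**Definition 4** (Finder). A *finder* for $D$ and a norm $\|\cdot\|$ receives $\gamma,\delta\in(0,1)$ and a label oracle with mean $F$. It outputs a list of functions $h:\Sigma^n\to[-1,1]$ that can be evaluated in polynomial time without the oracle. If some real $c$ with $\|c\|\le1$ has $\langle c,F\rangle\ge\gamma$, then with probability at least $1-\delta$ some listed $h$ has $\langle h,F\rangle\ge\gamma^2/8$.

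**Theorem 1.** *Given a tractable amplitude of rank $r$ for $D$ on $G$, there is a finder for $D$ and $\|\cdot\|_G$ that makes $\mathrm{poly}(|G|,r,1/\gamma,\log(1/\delta))$ operations and calls to the amplitude routines. It queries only points in the support of $D$.*

### 3.1 How to Build the Frames

Let $u(\omega)=F(x(\omega))\psi(\omega)$, so that $\|u\|_2\le1$. Then $\langle c,F\rangle=(c\psi)^\dagger u$. We compress $u$ while preserving its inner product with every such vector $c\psi$.

On a single tree, the natural tool is a sweep of truncated singular value decompositions (Grasedyck, 2010; Oseledets, 2011). On a general circuit, functions of $x$ arriving from different children of a sum need not be orthogonal, and their norms can compound from one level to the next. We therefore work with functions of the derivation. There, different children have disjoint supports.

We visit the nodes with children before parents. At each node $v$ we build a *frame* $\Phi_v$, a matrix with rows indexed by $\Omega_v$ and orthonormal columns. Fix $\tau\in(0,1)$.

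- **(S1) Combine.** Let $E_v=[1]$ at a leaf, $E_v=\Phi_l\otimes\Phi_r$ at a product, and $E_v=\bigoplus_t\Phi_t$ over the children $t$ of a sum.
- **(S2) Estimate.** Compute a Hermitian matrix $\widehat\Gamma_v$ within $\tau^2/4$, in operator norm, of $\Gamma_v=E_v^\dagger u^{[v]}u^{[v]\dagger}E_v$.
- **(S3) Truncate.** Let the columns of $U_v$ be the orthonormal eigenvectors of $\widehat\Gamma_v$ with eigenvalue at least $\tau^2/2$. Set $\Phi_v=E_vU_v$.

Only the small matrices $U_v$ are stored. Orthonormality is preserved by Kronecker products, orthogonal inputs to sums, and semi-unitary weights, even without a common tree (Loconte et al., 2025b).

In App. A.3 we show that each frame has at most $4/\tau^2$ columns, and that (S2) has an estimator of variance at most 1 however small the probabilities in the circuit are. In App. A.4 we show that the truncation errors add once per *node*, although there can be exponentially many trees of derivations. To predict at $x$, we sample a derivation of $x$ and evaluate the root frame on it.

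## 4 From Correlations to Learning

Boosting a finder gives our main result.

**Theorem 2.** *Let $D$ be given by a monotone PC or a sum-of-squares PC of size $N$, and let a label oracle be given. For any $W\ge1$ and $\varepsilon,\delta\in(0,1)$, an algorithm running in time $\mathrm{poly}(N,|\Sigma|,W,1/\varepsilon,\log(1/\delta))$ outputs $g:\Sigma^n\to[-1,1]$. With probability at least $1-\delta$, the following hold simultaneously for all real $c$ with $\|c\|_G\le W$, where $G$ is the graph from Proposition 1.*

- **(L1)** *For $\pm1$ labels and $\pm1$-valued $c$, $\ \mathrm{err}(\mathrm{sign}\,g)\le\mathrm{err}(c)+\varepsilon$.*
- **(L2)** *For $\pm1$ labels, $\ \mathrm{err}(\mathrm{sign}\,g)\le2(1+\|c\|_\infty)\Pr[y\,c(x)<1]+\varepsilon$.*
- **(L3)** $\mathbb E(y-g(x))^2\le\mathbb E(y-c(x))^2+\varepsilon$.

We prove it in App. A.5. The probability in (L2) is zero when $c$ separates the target. Proposition 2 therefore gives the following.

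**Corollary 1.** *Under any given monotone or sum-of-squares PC, with membership queries and in polynomial time:*

1. *DNF formulas, unions of boxes, and intersections of polynomially many halfspaces are learnable to error $\varepsilon$.*
2. *Decision trees and halfspaces are agnostically learnable to error $\mathrm{opt}+\varepsilon$.*
3. *If the scopes are intervals, deterministic finite automata are agnostically learnable to error $\mathrm{opt}+\varepsilon$.*

The inside algorithm turns a PCFG in Chomsky normal form, conditioned on length $n$, into a polynomial-size monotone PC with interval scopes. All three items thus hold under every such grammar, however ambiguous. The learner only asks for labels of grammatical sentences.

**Real-valued inputs.** Suppose the leaves of a monotone PC are continuous distributions on $\mathbb R$, e.g., Gaussians. Then unions of axis-aligned boxes and intersections of linear halfspaces remain learnable in polynomial time, and linear halfspaces remain agnostically learnable (App. A.6).

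## 5 Replacing the Circuit with a Black Box

So far the learner has known the model. Suppose instead that it only has **prompt access**: given a prefix of positive probability, it receives a suffix drawn from the conditional distribution (Kakade et al., 2023). We measure the dependence between past and future by

$$\chi(D)=\max_t\ \sum_{a\in\Sigma^t,\ b\in\Sigma^{n-t}}\frac{D(a,b)^2}{D(a)\,D(b)},$$

where $D(a)$ and $D(b)$ are marginals and the sum runs over the support of $D$.

**Theorem 3.** *Given prompt access to $D$ and a bound $M\ge\chi(D)$, there is a finder for $D$ and $\|\cdot\|_\otimes$ running in time $\mathrm{poly}(n,|\Sigma|,M,1/\gamma,\log(1/\delta))$. Hence (L1–3) can be achieved for all $\|c\|_\otimes\le W$, and items 1 and 2 of Corollary 1 hold, in time that is also polynomial in $M$.*

We prove it in App. A.7. Note that the matrix $D(a,b)/\sqrt{D(a)D(b)}$ has operator norm at most 1, by Cauchy–Schwarz. Its squared Frobenius norm is therefore at most its rank. Theorem 3 thus covers every language model of polynomial rank in the sense of Liu & Moitra (2025), including those represented with negative weights. It also covers distributions with no short description, since we never learn $D$.

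## 6 Two Hypotheses That Cannot Be Dropped

Corollary 1 requires the scopes of the circuit to match the order in which the automaton reads. Theorem 3 requires prompts in addition to samples. Under standard assumptions, neither requirement can be removed (App. A.8).

**Proposition 3.** *(i) If there are pseudorandom functions in $\mathsf{NC}^1$, then automata are not agnostically learnable with queries in polynomial time under some structured monotone PCs of linear size. (ii) If decisional learning parity with noise is hard at noise rate $1/4$, then no polynomial-time learner with only samples from $D$ and a label oracle achieves (L1) for all $D$ with $\chi(D)\le6$ and all $c$ with $\|c\|_\otimes\le1$.*

## 7 Conclusion and Future Work

We showed that polynomial-time query learning of DNF formulas and decision trees extends to every monotone PC. The structure that makes a model tractable is enough, and no mixing or boundedness condition is needed. Our hypotheses are improper, and we have not optimized the polynomials. Two cases remain open: signed or squared circuits with neither a common tree nor small $\chi$, and an unknown HMM that we can only sample.

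## A Proofs

**Assumptions.** We count operations on real numbers at unit cost, including square roots and drawing a uniform number in $[0,1]$. A Hermitian eigendecomposition has polynomial cost. Frames may have no columns. We write $\mathrm{clip}$ for the projection onto $[-1,1]$, and $\|\cdot\|_*$ for the trace norm.

We use the following fact twice. Since $|t-\mathrm{clip}(t)|\le t^2/4$, any real random variables with $|F|\le1$ and $\mathbb E\,q^2\le1$ satisfy

$$\mathbb E[F\,\mathrm{clip}(\gamma q)]\ \ge\ \gamma\,\mathbb E[Fq]-\gamma^2/4.\tag{1}$$

### A.1 Probabilistic Circuits Have Tractable Amplitudes

*Proof of Proposition 1.* **Case (i): monotone PCs.** Let $\psi(\omega)$ be the square root of the normalized weight of $\omega$. The weight of a derivation through $v$ is an inside weight times a context weight, so $\psi^{[v]}$ has rank at most 1.

One upward pass gives the total weight of each $\Omega_v$. We then sample downward, choosing each child of a sum in proportion to its edge weight times its total weight. To condition on $x$, we first set to zero the leaves that disagree with $x$.

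**Case (ii): sum-of-squares PCs.** Let the root of $G$ be a sum with one child for each $j$. That child is a copy of the tree of $A_j$, whose inner nodes are products and whose variables are sums over all letters. Derivations are then pairs $(j,x)$. Set $\psi(j,x)=A_j(x)/\sqrt Z$, where $Z$ is the normalizing constant.

The squared modulus of a structured circuit has polynomial-time marginals (Loconte et al., 2024; 2025a). This gives $Z$, and it lets us sample $j$ and then the letters one at a time. Given $x$, we sample $j$ in proportion to $|A_j(x)|^2$.

For the rank, fix a scope $S$ in the tree of $A_j$. Every derivation of $A_j$ has a unique topmost node of scope $S$. Grouping by this node writes $A_j$ as a sum of at most $N$ terms $\alpha(x_S)\beta(x_{[n]\setminus S})$, where $N$ is the size of the PC. At the root and the leaves of $G$, the matrix $\psi^{[v]}$ has a single column or row. ∎

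### A.2 Standard Concepts Have Small Norm

*Proof of Proposition 2.* **Item 1.** A decision tree is a signed sum of $s$ box indicators, each of which is a product function.

Under one-hot encoding, a halfspace is a threshold function of $d$ bits. Every such function has integer weights of magnitude $2^{O(d\log d)}$ (Muroga et al., 1961). Thus $c=\mathrm{sign}(\ell(x))$, where $\ell(x)=\sum_i\ell_i(x_i)$ is an integer in $[-L,L]$ and $\log L=O(d\log d)$.

Let $m=2L+1$ and view $\mathrm{sign}$ as a function on $\mathbb Z_m$. It equals $2\cdot\mathbf 1_I-1$ for an interval $I$. By the geometric sum formula, the $k$-th Fourier coefficient of $\mathbf 1_I$ has modulus at most $1/(2|k|)$ for $0<|k|\le L$. The coefficients of $\mathrm{sign}$ therefore have total modulus $O(1+\log L)$. Finally, each character $e^{2\pi\mathrm ik\ell(x)/m}$ is a product function of $x$.

**Item 2.** For boxes $B^1,\dots,B^s$, take $c=2\sum_j\mathbf 1_{B^j}-1$. For halfspaces $h_1,\dots,h_s$, take $c=\sum_jh_j-(s-1)$.

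**Item 3.** Fix an interval $S$. For states $p,p'$, let $\alpha_{pp'}$ indicate that $x_S$ leads from $p$ to $p'$. Let $\beta_{pp'}$ indicate that the prefix before $S$ reaches $p$ and that the suffix after $S$ is accepted from $p'$. The acceptance indicator is $\sum_{p,p'}\alpha_{pp'}\beta_{pp'}$, and each vector contains at most $s$ ones. The indicator thus has norm at most $s$, and its $\pm1$ version has norm at most $2s+1$. ∎

### A.3 The Frames Can Be Computed Efficiently

**Lemma A.1.** *The matrices $E_v$ and $\Phi_v$ have orthonormal columns. Let $\Delta_v=E_vE_v^\dagger-\Phi_v\Phi_v^\dagger$. If (S2) succeeds at $v$, then $\Phi_v$ has at most $\min(4/\tau^2,\mathrm{rank}\,\Gamma_v)$ columns, and $\|\Delta_vu^{[v]}\|_{\mathrm{op}}\le\tau$.*

*Proof.* Kronecker products, direct sums and matrix products of isometries are isometries. This gives the first claim by induction.

On the range of $U_v$, the quadratic form of $\Gamma_v$ is at least $\tau^2/4$ on unit vectors. Since $\Gamma_v\succeq0$ and $\mathrm{tr}\,\Gamma_v\le\|u\|_2^2\le1$, the bound on the number of columns follows.

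On the orthogonal complement, the quadratic form is at most $3\tau^2/4$. With $Q=I-U_vU_v^\dagger$, we get $\|\Delta_vu^{[v]}\|_{\mathrm{op}}^2=\|Q\Gamma_vQ\|_{\mathrm{op}}\le\tau^2$. ∎

We abort if a frame exceeds $4/\tau^2$ columns. Every $E_v$ then has $\mathrm{poly}(|G|,1/\tau)$ columns.

**Lemma A.2.** *Given the matrices $U_t$ at the nodes below $v$, we can compute any row of $E_v$ in polynomial time. For any unit vector $w$, we can also sample $\xi\in\Omega_v$ with probability $|(E_vw)(\xi)|^2$ in polynomial time.*

*Proof.* A row is computed upward along its derivation. For sampling we use recursion. Note that a sampler for $E_t$ is also one for $\Phi_t$, since $\Phi_tw=E_t(U_tw)$. Leaves are immediate.

**Case (i): sum.** Split $w$ into blocks $w_t$, one for each child. Choose $t$ with probability $\|w_t\|^2$, and sample from $\Phi_tw_t/\|w_t\|$.

**Case (ii): product.** View $w$ as a matrix $(w_{jk})$. Since $\Phi_r$ has orthonormal columns, the marginal of the left derivation $\xi_l$ is $\sum_k|(\Phi_lw_{\cdot k})(\xi_l)|^2$. So choose $k$ with probability $\|w_{\cdot k}\|^2$, and sample $\xi_l$ from $\Phi_lw_{\cdot k}/\|w_{\cdot k}\|$. Then compute the vector $w'$ with entries $w'_{k'}=\sum_j\Phi_l(\xi_l,j)w_{jk'}$, and sample $\xi_r$ from $\Phi_rw'/\|w'\|$. This is the correct conditional law.

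There is one recursive call for each node of the output derivation. ∎

**Lemma A.3.** *Each entry of $\Gamma_v$ has an unbiased polynomial-time estimator $Z$ with $\mathbb E|Z|^2\le1$. It makes at most two queries, both in the support of $D$.*

*Proof.* Let $e_j,e_k$ be columns of $E_v$. Draw $\omega\sim|\psi|^2$, and return $0$ if it does not visit $v$. Otherwise write $\omega=(\xi,o)$, and draw $\xi'\sim|e_k|^2$ by Lemma A.2. Return $0$ if $\psi(\xi',o)=0$. Otherwise, query labels $y,y'$ at the strings spelled by $(\xi,o)$ and $(\xi',o)$, and return

$$Z=y\,y'\ \overline{\left(\frac{e_j(\xi)\,\psi(\xi',o)}{\psi(\xi,o)\,e_k(\xi')}\right)}.$$

The triple $(\xi,o,\xi')$ has probability $|\psi(\xi,o)|^2|e_k(\xi')|^2$. Therefore

$$\mathbb EZ=\sum_{\xi,\xi',o}\overline{e_j(\xi)}\,u(\xi,o)\,\overline{u(\xi',o)}\,e_k(\xi')=(\Gamma_v)_{jk},$$

where the triples of probability zero contribute nothing to the sum. Moreover,

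$$\mathbb E|Z|^2\le\sum_\xi|e_j(\xi)|^2\sum_{\xi',o}|\psi(\xi',o)|^2\le1.\qquad∎$$

If $E_v$ has $k_v$ columns, entrywise accuracy $\tau^2/(4k_v)$ suffices for (S2). We obtain it by medians of means on real and imaginary parts, and then take the Hermitian part. Thus (S2) succeeds at all nodes with probability $1-\delta/2$, in time $\mathrm{poly}(|G|,1/\tau,\log(1/\delta))$.

### A.4 Truncation Errors Add Once per Node

**Lemma A.4.** *Suppose (S2) succeeds at all nodes, and let $P=\Phi_{\mathrm{root}}\Phi_{\mathrm{root}}^\dagger$. Then every $z\in\mathbb C^\Omega$ satisfies*

$$|z^\dagger(u-Pu)|\le\tau\sum_v\|z^{[v]}\|_*.$$

*Proof.* Let $\mathcal A$ be a set of nodes that is closed under taking children. Define orthogonal projectors $P_t^{\mathcal A}$ on $\mathbb C^{\Omega_t}$ recursively. If $t\in\mathcal A$, set $P_t^{\mathcal A}=\Phi_t\Phi_t^\dagger$. Otherwise, use the identity at a leaf, the Kronecker product of the children's projectors at a product, and their direct sum at a sum. At the root, this gives $I$ when $\mathcal A$ is empty, and $P$ when $\mathcal A$ contains all nodes.

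Add the nodes one at a time, with children before parents. Suppose $v$ is added to $\mathcal A$, and let $R_t=P_t^{\mathcal A}-P_t^{\mathcal A\cup\{v\}}$. We claim that $R_t$ acts as $\Delta_v\otimes B_t$ on the derivations of $t$ that visit $v$, and as zero on the others. Here $B_t$ is an orthogonal projector on the contexts of $v$ within $t$.

If $v$ cannot be reached from $t$, then $R_t=0$ and the claim holds. This includes every $t\in\mathcal A$. For the remaining nodes we use induction.

**Case (i): $t=v$.** The children of $v$ are in $\mathcal A$, so $P_v^{\mathcal A}=E_vE_v^\dagger$. Hence $R_v=\Delta_v$.

**Case (ii): sum.** $R_t$ is the direct sum of the differences at its children. Take $B_t$ to be the direct sum of their context projectors.

**Case (iii): product.** The children have disjoint scopes, so $v$ can be reached from only one of them, say $l$. Then $R_t=R_l\otimes P_r^{\mathcal A}$, and we take $B_t=B_l\otimes P_r^{\mathcal A}$.

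This proves the claim. By Lemma A.1, the step that adds $v$ satisfies

$$|z^\dagger R_{\mathrm{root}}u|=\big|\mathrm{tr}\big(z^{[v]\dagger}\,\Delta_vu^{[v]}B_{\mathrm{root}}^\top\big)\big|\le\|z^{[v]}\|_*\,\|\Delta_vu^{[v]}\|_{\mathrm{op}}\le\tau\|z^{[v]}\|_*.$$

Summing over the steps proves the lemma. ∎

*Proof of Theorem 1.* Run (S1–3) with $\tau=\gamma/(4|G|\sqrt r)$, and assume that (S2) succeeds everywhere. Suppose $\|c\|_G\le1$ and $\langle c,F\rangle\ge\gamma$. Let $z(\omega)=c(x(\omega))\psi(\omega)$, so that $\|z\|_2\le1$ and $z^\dagger u\ge\gamma$.

**The root frame retains the correlation.** Fix $v$, and let $\alpha,\beta$ factorize $c$ across $\mathrm{sc}(v)$. For any vectors $a,b$, the entrywise product of $c$ with $ab^\top$ equals $XY^\top$, where $X$ has rows $a(\xi)\alpha(\xi)$ and $Y$ has rows $b(o)\beta(o)$. Its trace norm is at most $\|X\|_F\|Y\|_F\le\|a\|_2\|b\|_2$. Applying this to each term of the singular value decomposition of $\psi^{[v]}$ gives

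$$\|z^{[v]}\|_*\le\|\psi^{[v]}\|_*\le\sqrt r.$$

Lemma A.4 now yields $\|Pu\|_2\ge|z^\dagger Pu|\ge3\gamma/4$. The root has a single context, so $\Gamma_{\mathrm{root}}$ has rank at most 1. By Lemma A.1, the root frame is a single column $\varphi$, and $|\varphi^\dagger u|\ge3\gamma/4$.

**From the root frame to a predictor.** For $\lambda\in\{\pm1,\pm\mathrm i\}$, define $q_\lambda=\mathrm{Re}(\lambda\overline\varphi/\overline\psi)$ on the support of $\psi$. Under $\omega\sim|\psi|^2$, we have $\mathbb E\,q_\lambda^2\le1$ and $\mathbb E[Fq_\lambda]=\mathrm{Re}(\lambda\varphi^\dagger u)$. For some $\lambda$, the latter is at least $3\gamma/(4\sqrt2)\ge\gamma/2$. By (1), $\mathbb E[F\,\mathrm{clip}(\gamma q_\lambda)]\ge\gamma^2/4$.

Let $\omega(x,\rho)$ be the derivation returned by the conditional sampler on input $x$ with random seed $\rho$. Set

$$h_{\lambda,\rho}(x)=\mathrm{clip}\big(\gamma\,q_\lambda(\omega(x,\rho))\big)$$

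on the support of $D$, and $0$ elsewhere. For the good $\lambda$, the quantity $\langle h_{\lambda,\rho},F\rangle$ is at most 1 and has mean at least $\gamma^2/4$ over $\rho$. It is therefore at least $\gamma^2/8$ with probability at least $\gamma^2/8$. The finder lists these functions for all four $\lambda$ and for $\lceil8\gamma^{-2}\ln(2/\delta)\rceil$ independent seeds. If the root frame is not a single column, it returns the empty list. ∎

### A.5 A Finder Suffices for Learning

*Proof of Theorem 2.* The argument applies to any finder and its norm, given samples from $D$. Let $\gamma=\varepsilon/(4(W+1))$ and $\eta=\gamma^2/8$. Start from $g=0$ and repeat the following steps.

1. Run the finder on the labels $(y-g(x))/2$, whose mean is $F=(f-g)/2$. Add $\pm g$ and $\pm\,\mathrm{sign}\,g$ to its list.
2. Estimate $\langle h,F\rangle$ within $\eta/4$ for every listed $h$.
3. If some estimate is at least $3\eta/4$, replace $g$ with $\mathrm{clip}(g+\eta h)$ for that $h$. Otherwise, stop.

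An update has $\langle h,f-g\rangle\ge\eta$, and clipping does not increase the distance to $f$. Each update therefore decreases $\mathbb E(f-g)^2$ by at least $2\eta^2-\eta^2=\eta^2$. This quantity starts at most 1, so there are at most $1/\eta^2$ updates. We divide the failure probability $\delta$ among the polynomially many calls and estimates. The final $g$ is evaluated by replaying the updates.

At termination, every listed $h$ has $\langle h,F\rangle<\gamma^2/8$. By Definition 4, applied to $\pm c/W$, every $c$ of norm at most $W$ satisfies

$$|\langle c,f-g\rangle|\le2\gamma W,\qquad|\langle g,f-g\rangle|\le2\gamma,\qquad|\langle\mathrm{sign}\,g,f-g\rangle|\le2\gamma.\tag{2}$$

**(L1).** By (2),

$$\langle f,\mathrm{sign}\,g\rangle\ge\mathbb E|g|-2\gamma\ge\langle g,c\rangle-2\gamma\ge\langle f,c\rangle-2\gamma(W+1).$$

It remains to use $\mathrm{err}(h)=(1-\langle f,h\rangle)/2$.

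**(L2).** For $\pm1$ labels, $c\,(y-g)=yc\,|y-g|$. This is at least $|y-g|$ when $yc\ge1$, and at least $|y-g|-2(1+\|c\|_\infty)$ otherwise. Thus

$$\mathrm{err}(\mathrm{sign}\,g)\le\mathbb E|y-g|\le2\gamma W+2(1+\|c\|_\infty)\Pr[yc<1].$$

**(L3).** Expanding the squares gives

$$\mathbb E(y-g)^2-\mathbb E(y-c)^2=-\mathbb E(g-c)^2-2\langle f-g,g-c\rangle\le4\gamma(W+1)=\varepsilon.\qquad∎$$

### A.6 Continuous Leaves Reduce to Discrete Ones

Assume that each leaf is an atomless distribution whose distribution and quantile functions we can evaluate. For each variable, cut $\mathbb R$ at the $j/m$-quantiles, $0<j<m$, of all its leaves. This gives at most $Nm$ cells, each of mass at most $1/m$ under every leaf of that variable.

Replacing each leaf with a sum over cells gives a monotone PC for the cell pattern of $x$. To answer a query at a pattern, we sample a derivation conditionally on it. We then draw each coordinate from its leaf restricted to its cell, and query the resulting point. Patterns and labels have the correct joint law, so Theorem 2 applies.

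Let $\tilde x$ replace each coordinate of $x$ with a fixed point of its cell. Given the derivation in the original circuit, the coordinates are independent. With the other coordinates fixed, a linear halfspace or an axis-aligned box is non-constant on at most two cells of a coordinate. Rounding one coordinate at a time shows that its values at $x$ and $\tilde x$ differ with probability at most $2n/m$.

As a function of the pattern, the rounded concept is again a halfspace or a box, so Proposition 2 applies. The extra error is at most $2n/m$ in (L1), and at most $2(1+2s)\cdot2sn/m$ in (L2). Taking $m=O(s^2n/\varepsilon)$ proves the claims of §4. ∎

### A.7 Prompt Access Suffices under Bounded Information

*Proof of Theorem 3.* Set

$$\tau=\frac{\gamma}{16n},\qquad K=\frac{4M}{\tau^2},\qquad B=\frac K{\tau^2},\qquad\nu=\frac1{n|\Sigma|}.$$

For $t=n,\dots,0$, we build a real vector-valued function $\Phi_t$ of the suffix $x_{>t}$. It has dimension at most $K$ and satisfies $\mathbb E[\Phi_t\Phi_t^\top]\preceq I$. We start from $\Phi_n=1$.

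**Construction.** Write $a=x_{\le t}$ and $b=x_{>t}=\sigma b'$, where $\sigma$ is a letter with standard basis vector $e_\sigma$. Define

$$E(b)=e_\sigma\otimes\Phi_{t+1}(b')\cdot\mathbf 1\{\|\Phi_{t+1}(b')\|^2\le B\}.$$

By Markov's inequality, the indicator vanishes with probability at most $K/B=\tau^2$. Estimate $H=\mathbb E[EE^\top]$ within $\nu/2$ in operator norm, and add $(\nu/2)I$. The result satisfies $H\preceq\widehat H\preceq H+\nu I$ and $\widehat H\succeq(\nu/2)I$. Let $\tilde E=\widehat H^{-1/2}E$. Then $\mathbb E[\tilde E\tilde E^\top]\preceq I$ and $\|\tilde E\|^2\le2B/\nu$.

Next, let

$$\mu(a)=\mathbb E[F(a,b)\tilde E(b)\mid a],\qquad\Gamma=\mathbb E[\mu(a)\mu(a)^\top].$$

With $\kappa(a,b)=D(a,b)/(D(a)D(b))$, the vector $\mu(a)$ is the expectation of $F\kappa\tilde E$ under the *marginal* law of $b$. Since $\mathbb E[\tilde E\tilde E^\top]\preceq I$, Cauchy–Schwarz gives $\|\mu(a)\|^2\le\mathbb E_b\,\kappa(a,b)^2$. Hence $\mathrm{tr}\,\Gamma\le M$.

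To estimate $\Gamma$, draw a prefix $a$, prompt twice to obtain $b_1,b_2$, and query labels $y_1,y_2$ at the two strings. The matrix $y_1y_2\tilde E(b_1)\tilde E(b_2)^\top$ has mean $\Gamma$. The estimators of $H$ and $\Gamma$ are polynomially bounded, so polynomially many samples suffice by Hoeffding's inequality.

From a symmetric estimate of $\Gamma$ within $\tau^2/4$, form $U$ as in (S3) and set $\Phi_t=U^\top\tilde E$. As in Lemma A.1, $U$ has at most $\min(K,\mathrm{rank}\,\Gamma)$ columns. The quadratic form of $\Gamma$ is at most $\tau^2$ on unit vectors orthogonal to them.

**Analysis.** Suppose some function with $\|\cdot\|_\otimes\le1$ has correlation at least $\gamma$ with $F$. Then some product function satisfies $|\mathbb E[F\prod_ic_i]|\ge\gamma$. We define complex vectors $w_t$, starting from $w_n=1$, and track

$$J_t=\mathbb E\big[F\cdot c_1\cdots c_t\cdot w_t^\top\Phi_t\big].$$

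Given $w_{t+1}$, view $c_{t+1}$ as a vector indexed by $\Sigma$ and set

$$w'=c_{t+1}\otimes w_{t+1},\qquad w''=\widehat H^{1/2}w',\qquad w_t=U^\top w''.$$

Since $|c_{t+1}|\le1$,

$$\|w''\|^2\le\mathbb E|w'^\top E|^2+\nu\|w'\|^2\le(1+1/n)\|w_{t+1}\|^2.$$

All the vectors $w''$ and $w_t$ therefore have norm at most $\sqrt e<2$.

Passing from $J_{t+1}$ to $J_t$ involves two changes. The first inserts the indicator in $E$, which costs at most $2\tau$ by Cauchy–Schwarz. The second removes $\zeta^\top\tilde E$, where $\zeta=(I-UU^\top)w''$. This costs at most

$$\mathbb E|\zeta^\top\mu(a)|\le(\zeta^\dagger\Gamma\zeta)^{1/2}\le2\tau.$$

Hence $|J_0|\ge\gamma-4n\tau=3\gamma/4$.

At $t=0$ the prefix is empty, so $\Gamma$ has rank at most 1 and $\Phi_0$ is a scalar function. It satisfies $\mathbb E\,\Phi_0^2\le1$ and $|\langle\Phi_0,F\rangle|\ge3\gamma/8$. By (1), one of $\pm\,\mathrm{clip}(\gamma\Phi_0)$ has correlation at least $\gamma^2/8$ with $F$. The finder lists these two functions, which are evaluated from the stored matrices alone. The learning guarantees follow from App. A.5. ∎

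### A.8 Removing Either Hypothesis Is Hard

*Proof of Proposition 3.* **Part (i).** We use the repetition argument of Pitt & Warmuth (1990). An $\mathsf{NC}^1$ function of $z\in\{0,1\}^k$ has a width-5 branching program of length $m=\mathrm{poly}(k)$ (Barrington, 1989). Let $D$ be the law of a uniform $z$ repeated $m$ times. It is a product over the $k$ bits of two-term sums, so it is a structured monotone PC of size $O(km)$.

An automaton with $O(km)$ states runs the program by reading one bit from each copy. Label each string with the value of a pseudorandom function on its first $k$ bits, so that $\mathrm{opt}=0$. A learner with error $1/4$ predicts this function at a fresh uniform point. This is impossible for a truly random function with polynomially many queries, so the learner distinguishes the two.

**Part (ii).** Let $R:\{0,1\}^k\to\{\pm1\}$ be a random function and let $\pi$ be a non-constant parity on $k$ bits. Define

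$$D(z,x)=4^{-k}\big(1+\tfrac12R(z)\pi(x)\big),$$

with label $R(z)$. The distribution and all its marginals lie between $1/2$ and $3/2$ times uniform. Thus $\kappa\le6$ at every cut, and $\chi(D)\le6$. The parity $\pi$ is a product function with error $1/4$.

Given noisy parity examples $(x,y)$, we simulate each sample by drawing a fresh $z$ and defining $R(z)=y$. Queries to undefined values of $R$ receive fresh random signs, which we record. The simulation is exact unless a sampled $z$ was already used, and this has negligible probability. A learner achieving (L1) with $\varepsilon=1/8$ then predicts the label of a new example with error at most $3/8+o(1)$. This distinguishes noisy parities from random labels. ∎

## B Related Work

**Query learning beyond the uniform distribution.** The closest work is Heidari & Khardon (2025), who build a Fourier basis from a Bayesian network. They bound the spectral norm of conjunctions for difference-bounded trees and for junta distributions, and use it to learn DNF formulas and decision trees. Corollary 1 removes the parameter restrictions on trees. It also allows latent variables and circuits with no common tree. Feldman (2012) treats product distributions with bounded biases, and Atıcı & Servedio (2008) treat boxes of limited dimension under the uniform distribution. Under the Gaussian distribution, Diakonikolas et al. (2024) learn halfspaces agnostically with queries in time $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\varepsilon)}$. Agnostic learning of DNF formulas (see *Efficient Agnostic Learning of DNFs with Queries*, arXiv:2612.45248) is a different problem that we do not address.

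**Sweeps over a fixed tree.** Successive truncation underlies tensor-train and hierarchical decompositions (Oseledets, 2011; Grasedyck, 2010) and tomography of matrix product states (Cramer et al., 2010). Bakshi et al. (2025) use it for improper agnostic learning from quantum copies. Cedillo Vayson de Pradenne & Cotler (2026) and Caro et al. (2026) study agnostic learning on known trees and graphs. For a product distribution, our sweep is a classical counterpart of these methods, and we claim no novelty for it there. Our additions are the error bound over shared nodes of incompatible trees (Lemma A.4), and the sweep under a dependent black-box distribution (App. A.7).

**Other tools.** Treating the choices at sums as latent variables is standard for PCs (Peharz et al., 2017). The orthonormality claim in Lemma A.1 is a special case of the argument for unitary circuits in Loconte et al. (2025b). Lemma A.2 adapts perfect sampling of unitary tensor networks (Ferris & Vidal, 2012). Lemma A.3 is an overlap estimator of the kind used by Van den Nest (2011). The boosting in App. A.5 follows Trevisan et al. (2009), Kalai & Kanade (2009) and Feldman (2010), and the argument for (L2) is from Feldman (2012).
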